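# GLOBAL REPRESENTATION AND HIDDEN CONVEXITY OF AMENABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The objective and constraints of an optimization problem can be merged into one function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$. Its effective domain $X=\operatorname{dom}f$, assumed nonempty, is the feasible set. Poliquin and Rockafellar [1], [2] developed a calculus for the case where $f$ is *amenable*: near each feasible point it is a convex function of a smooth mapping, subject to a constraint qualification.

That definition is local, and it leaves two global questions. The first is whether one representation can serve on the whole feasible set, as algorithms for composite problems presuppose [4], [5]. The second concerns the simplest examples in [1], the functions that are "convex except for a poor choice of coordinates." Which amenable problems become convex under a single change of variables? We answer the first question completely. For problems with $\mathcal C^2$ representations, a closed feasible set and bounded level sets, we reduce the second to a neighborhood of the optimal set.

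**Definition 1.1.** *Let $r\in\{1,2,\dots,\infty\}$. A qualified $\mathcal C^r$ representation of $f$ on an open set $V$ consists of a $\mathcal C^r$ mapping $F:V\to\mathbb R^d$ and a proper, lower semicontinuous, convex function $g$ on $\mathbb R^d$ such that $f=g\circ F$ on $V$ and, for all $x\in V\cap X$,*
$$y\in N\big(F(x)\,|\operatorname{dom}g\big),\quad \nabla F(x)^*y=0\quad\Longrightarrow\quad y=0. \tag{1.1}$$
*It is global if $V\supset X$. The function $f$ is $\mathcal C^r$-amenable if it has such a representation near every point of $X$. It is fully amenable if these can be taken with $r=2$ and $g$ piecewise linear-quadratic.*

The case $r=1$ is amenability everywhere in the sense of [1], and $r=2$ is strong amenability [3].

**Definition 1.2.** *The normal bundle of $X$ is the family of subspaces*
$$L(x)=\big\{v\ \big|\ \langle v,x'-x\rangle=o(|x'-x|)\text{ as }x'\to x\text{ in }X\big\},\qquad x\in X.$$
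*It is trivial if, for some $k\ge0$, there is a continuous $A:X\to\mathbb R^{k\times n}$ whose rows at each $x$ are a basis of $L(x)$. The dimension of $X$ at $x$ is $n-\dim L(x)$.*

**Definition 1.3.** *The function $f$ is convexifiable on an open set $V$ if it has a representation there in which $F$ is a $\mathcal C^2$ diffeomorphism onto an open subset of $\mathbb R^n$. It is globally convexifiable if this holds with $V\supset X$.*

Suppose $f$ is globally convexifiable and its level sets $X_c=\{x\,|\,f(x)\le c\}$ are compact. Then $F(X_c)$ is open and closed in the convex set $\{g\le c\}$, so the two coincide for $c\ge\min f$. Minimizing $f$ is then the same problem as minimizing $g$ over $\mathbb R^n$.

The main results are as follows.

(A) A $\mathcal C^r$-amenable function has a global qualified $\mathcal C^r$ representation if and only if $L$ is trivial and the local dimensions $d$ can be kept bounded. The second condition is automatic if $r\ge2$ or $X$ is compact. There is a parallel criterion for full amenability (Theorems 3.1 and 3.3).

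(B) Let $f$ be $\mathcal C^2$-amenable, with closed domain and bounded level sets. Then $f$ is globally convexifiable if and only if every stationary point is a global minimizer and $f$ is convexifiable near its set of minimizers (Theorem 4.4).

(C) Suppose in addition that the minimizer is unique and that $X$ nowhere has dimension 4 or 5. Then there is no other stationary point if and only if $\max\{f,c\}$ is globally convexifiable for every $c>\min f$ (Theorem 4.6). No condition at the minimizer is needed.

In the setting of (C), therefore, hidden convexity up to an arbitrarily small tolerance is the only way a problem can be free of spurious stationary points. These are existence theorems, and we give no bound on the distortion of the coordinates.

**Example 1.4.** The orthogonal projections of rank one on $\mathbb R^3$ form a smooth compact surface $X$ in the space of symmetric matrices, so the indicator $\delta_X$ is fully amenable. This surface is a projective plane, and a trivial normal bundle would orient it. By (A), no system $F(x)\in D$, with $F$ of class $\mathcal C^1$ and $D$ closed and convex, describes $X$ and satisfies (1.1) throughout. In contrast, $L$ is trivial for every amenable function whose domain is contractible or has dimension $n$ everywhere.

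Several special cases are known. A regular level set has a trivial normal bundle [8]. Finite $\mathcal C^2$-amenable functions are locally convex up to a quadratic [3], [6]. The local splitting of an amenable set into equations and a part with interior is used by Lewis, Nicolae and Tian [7]. Convexifying transformations are surveyed by Horst [9], and their existence is the hypothesis of Fatkhullin, He and Hu [10]. Deformation by descent flows is basic to the Morse theory of nonlinear programs [11].

The closest antecedents of (B) and (C) concern smooth unconstrained functions. They are Wilson's work on level sets [12], the normal forms of Grüne, Sontag and Wirth [13], where dimensions 4 and 5 are also excluded, and the least-squares representation of Boumal, Criscitiello and Rebjock [14]. We borrow the use of flows and of the $h$-cobordism theorem from this line of work. Its level sets are smooth and can be made round, whereas the corners of an amenable function survive every diffeomorphism. The new step is Proposition 4.3, which makes the epigraph convex with all its corners in place.

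Section 2 describes the local structure of amenable functions. Section 3 proves (A), and Section 4 proves (B) and (C). Section 5 treats nonlinear programs and sharp minima, and gives examples that limit the results.

## 2. LOCAL MODELS AND INWARD DIRECTIONS

It is convenient to describe the epigraph by equations and one finite inequality. A *model* of $f$ on $V$ consists of $\mathcal C^r$ mappings $G:V\to\mathbb R^p$ and $H:V\to\mathbb R^k$ and a finite convex function $\gamma(z,\alpha)$, nonincreasing in $\alpha\in\mathbb R$. With $\varphi(x,\alpha)=\gamma(G(x),\alpha)$ we require, for $x\in V$,
$$f(x)\le\alpha\iff H(x)=0,\quad \varphi(x,\alpha)\le0. \tag{2.1}$$
At each such $(x,\alpha)\in\operatorname{epi}f$ we also require that $\nabla H(x)$ have rank $k$ and that
$$\varphi(x,\alpha)=0\ \Longrightarrow\ \varphi'(x,\alpha;\xi,\beta)<0\ \text{ for some }(\xi,\beta)\in\ker\nabla H(x)\times\mathbb R. \tag{2.2}$$
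The directional derivative here equals that of $\gamma$ in the direction $(\nabla G(x)\xi,\beta)$.

**Lemma 2.1.** *Let $V$ meet $X$.*

*(a) After an affine change of coordinates depending only on $g$, a qualified representation on $V$ has $F=(G,H)$ and $g(z,u)=g_0(z)+\delta_{\{0\}}(u)$, with $\operatorname{int}\operatorname{dom}g_0\ne\emptyset$. The signed distance $\gamma$ to $\operatorname{epi}g_0$, which is 1-Lipschitz, then gives a model.*

*(b) A model on $V$ gives a qualified representation on $V$ with $d=p+k$.*

*(c) If $r\ge2$, a $\mathcal C^r$-amenable function has local representations with $d\le2n+1$.*

**Proof.** (a) Move the affine hull of $\operatorname{dom}g$ to $\mathbb R^p\times\{0\}$. By (1.1), $\nabla H(x)$ is surjective. The affine set $G(x)+\nabla G(x)\ker\nabla H(x)$ meets $\operatorname{int}\operatorname{dom}g_0$. Otherwise separation would give a normal $y\ne0$ to $\operatorname{dom}g_0$ at $G(x)$ with $\nabla G(x)^*y$ in the range of $\nabla H(x)^*$, contrary to (1.1). Hence $\gamma(G(x)+\nabla G(x)\xi,\alpha+\beta)<0$ for some $\xi\in\ker\nabla H(x)$ and large $\beta$. Convexity gives (2.2).

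(b) The set $\{\gamma\le0\}$ is the epigraph of a lower semicontinuous convex function $g_0$, which is proper because it has a finite value. Let $g=g_0+\delta_{\{0\}}$ as in (a). For $x\in V\cap X$, (2.2) provides $\xi\in\ker\nabla H(x)$ with $G(x)+\nabla G(x)\xi\in\operatorname{int}\operatorname{dom}g_0$. If $(y,\eta)$ is normal to $\operatorname{dom}g$ and $\nabla G(x)^*y+\nabla H(x)^*\eta=0$, then $\langle y,\nabla G(x)\xi\rangle=0$. This forces $y=0$, and then $\eta=0$.

(c) Take the model in (a), and modify $G$ away from the given point so that it has bounded second derivatives on $\mathbb R^n$. Since $\gamma$ is a supremum of affine functions with bounded slopes, $\varphi+\rho|x|^2$ is convex for large $\rho$. Replace $G$ by $(x,|x|^2)$ and $\gamma$ by $(x,s,\alpha)\mapsto\varphi(x,\alpha)+\rho|x|^2-\rho s$. This does not change $\varphi$, and (b) applies. □

By (2.1) and (2.2), the tangent cone to $\operatorname{epi}f$ at $(x,\alpha)$ is $\ker\nabla H(x)\times\mathbb R$ when $\varphi(x,\alpha)<0$. When $\varphi(x,\alpha)=0$, it is the part of this subspace where $\varphi'\le0$, and its relative interior is the part where $\varphi'<0$. We call the vectors in the relative interior of the tangent cone *inward*. This notion does not depend on the model.

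The same description shows that the tangent cone to $X$ at $x$ spans $\ker\nabla H(x)$. Therefore
$$L(x)=\operatorname{range}\nabla H(x)^*, \tag{2.3}$$
and $L$ is a continuous vector bundle of locally constant rank.

The manifolds $\{H=0\}$ of different models may disagree outside $X$. The next lemma reconciles them.

**Lemma 2.2.** *Let $f$ be $\mathcal C^r$-amenable.*

*(a) There is a $\mathcal C^r$ submanifold $M\supset X$, whose components may have different dimensions, with tangent space $L(x)^\perp$ at every $x\in X$.*

*(b) If $L$ is trivial, one can take $M=H^{-1}(0)$ for a $\mathcal C^r$ submersion $H$ defined near $X$.*

*(c) Suppose $M$ is the zero set of a $\mathcal C^r$ submersion $H$ near $\bar x\in X$. Any qualified representation near $\bar x$ can be replaced by one with the same $g$ and with $H$ as its second component in Lemma 2.1(a).*

**Proof.** (a) Let $P(x)$ be the orthogonal projection onto $L(x)$. For $x_i\in X$, multiply the mapping $H$ of a local model by the pseudoinverse of its derivative at $x_i$. The result $H_i$ vanishes on $X$ and has $\nabla H_i(x_i)=P(x_i)$. Shrink its domain until $\nabla H_i(x)$ and $P(x_i)$ are within $1/10$ of $P(x)$ at all of its points in $X$.

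With a smooth partition of unity put $\widetilde H=\sum\chi_iH_i$ and $\Pi=\sum\chi_iP(x_i)$. Near $X$, the eigenspaces of $\Pi$ for eigenvalues above $1/2$ form a smooth bundle $E$. Its orthogonal projection $P_E$ is within $1/5$ of $P$ on $X$. At $x\in X$, the section $P_E\widetilde H$ of $E$ vanishes and has derivative $P_E\sum\chi_i\nabla H_i$. This derivative annihilates $L(x)^\perp$ and is within $3/10$ of $P(x)$. It is therefore onto $E_x$, with kernel $L(x)^\perp$. Let $M$ be the set of transversal zeros of the section.

(b) Let $A$ be as in Definition 1.2. Now normalize the local mappings by $\nabla H_i(x_i)=A(x_i)$, and shrink their domains until $\nabla H_i(x)A(x)^*$ has positive definite symmetric part on $X$. This property passes to $H=\sum\chi_iH_i$, whose derivative on $X$ is $\sum\chi_i\nabla H_i$. The rows of that derivative are thus a basis of $L(x)$.

(c) Let the given mapping be $(G,H_0)$, and let $Q$ be the orthogonal projection onto $L(\bar x)^\perp$. Both $(Q,H)$ and $(Q,H_0)$ are local diffeomorphisms. The mapping $\pi=(Q,H_0)^{-1}\circ(Q,H)$ satisfies $H_0\circ\pi=H$ and fixes the points of $X$ near $\bar x$. Being injective, it takes no other nearby point into $X$. Hence $f\circ\pi=f$ near $\bar x$, and $(G\circ\pi,H)$ serves. □

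## 3. GLOBAL REPRESENTATIONS

We use a standard covering device. Every open cover of an open set $W\subset\mathbb R^n$ has a locally finite open refinement $V_1,V_2,\dots$ that splits into $n+1$ classes of pairwise disjoint sets. One takes the open vertex stars in the barycentric subdivision of a sufficiently fine triangulation. Denote the index classes by $I_q$, and choose $\chi_i\in\mathcal C_c^\infty(V_i)$ with $0\le\chi_i\le1$ such that the sets $\{\chi_i=1\}$ cover $W$.

**Theorem 3.1.** *A $\mathcal C^r$-amenable function has a global qualified $\mathcal C^r$ representation if and only if*

*(i) its normal bundle $L$ is trivial, and*

*(ii) for some $d_0$, it has a qualified $\mathcal C^r$ representation with $d\le d_0$ near each point of $X$.*

*Condition (ii) is automatic if $r\ge2$ or $X$ is compact. When both conditions hold, one can take $d\le(n+1)(d_0+3)+2$, with $V=\mathbb R^n$ if $X$ is closed.*

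**Proof.** Necessity follows from (2.3). The assertion about (ii) follows from Lemma 2.1(c) or from a finite cover.

Assume (i) and (ii). By Lemma 2.2, an open set $W\supset X$ is covered by models $(\gamma_i,G_i,H)$ with one and the same $H$ and with $\gamma_i$ Lipschitz. Arrange the cover as above. Since $f$ is locally bounded below on $W$, adding a smooth function makes $f\ge0$. This costs one coordinate in each model, and one more at the end to subtract it again. We may thus suppose that all the $G_i$ take values in $\mathbb R^p$, where $p=d_0-k+1$.

Choose $\chi_i'\in\mathcal C_c^\infty(V_i)$, with values in $[0,1]$ and equal to 1 near $\operatorname{supp}\chi_i$. By rescaling, arrange that $|G_i|\le1$ on $\operatorname{supp}\chi_i'$, that $\gamma_i$ is 1-Lipschitz, and that $\gamma_i(z,\alpha)\le\frac12$ for $|z|\le1$, $\alpha\ge0$. For each nonempty class put
$$z_q=\sum_{i\in I_q}\chi_i'G_i,\qquad t_q=\sum_{i\in I_q}i\,\chi_i',\qquad s_q=t_q^2+1-\sum_{i\in I_q}\chi_i .$$
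These will be the components of the new $G$. As a function of independent variables $z_q,t_q,s_q,\alpha$, define
$$\gamma=\max_q\ \max_{j\in I_q}\ \big\{\gamma_j(z_q,\alpha)-s_q+2jt_q-j^2\big\}.$$
The terms tend to $-\infty$ locally uniformly as $j\to\infty$. Thus $\gamma$ is locally a finite maximum. It is convex and nonincreasing in $\alpha$.

After substitution, the $j$th term becomes
$$\gamma_j\big(z_q(x),\alpha\big)-\big(t_q(x)-j\big)^2-\Big(1-\sum_{i\in I_q}\chi_i(x)\Big).$$
If $\chi_j(x)=0$, then either the last bracket equals 1 or $t_q(x)$ is an integer other than $j$. The term is then at most $-\frac12$ for $\alpha\ge0$. Where $\chi_j>0$, the term equals
$$\gamma_j\big(G_j(x),\alpha\big)-\big(1-\chi_j(x)\big).$$
Since some $\chi_j(x)$ equals 1, we obtain (2.1) on $W$.

A term that vanishes at $(x,\alpha)\in\operatorname{epi}f$ must have $\gamma_j(G_j(x),\alpha)=0$ and $\chi_j(x)=1$, hence $\nabla\chi_j(x)=0$. Any inward vector gives all these terms negative directional derivatives. This proves (2.2), and Lemma 2.1(b) yields a qualified representation $(g,F)$ on $W$.

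If $X$ is closed, take smooth functions $\chi,\chi_0$ on $\mathbb R^n$, both equal to 1 near $X$, with $\operatorname{supp}\chi\subset W$ and $\chi=1$ on $\operatorname{supp}\chi_0$. Replace $F$ by $(\chi F,\chi_0)$ and add the constraint $\chi_0\ge\frac12$, which is inactive on $X$. The total number of coordinates is at most $(n+1)(p+2)+k+2$, which gives the stated bound. □

A maximum of piecewise linear-quadratic functions need not be piecewise linear-quadratic, so full amenability needs a different construction. We use the fact that this class of convex functions is preserved by conjugacy [3, Theorem 11.14].

**Lemma 3.2.** *Let $g$ be proper, convex and piecewise linear-quadratic on $\mathbb R^p$, with no line in its domain $D$. There are a constant $C$ and a finite convex piecewise linear-quadratic function $\widehat g$ on $\mathbb R^{p+1}$ such that*
$$\widehat g(tz,t)-C|(tz,t)|^2=t^2g(z)\qquad(z\in D,\ t\ge0).$$

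**Proof.** The closure $K$ of the cone over $D\times\{1\}$ is polyhedral and contains no line. On $K\cap\{t>0\}$, the function $t^2g(z/t)$ is continuous and is a quadratic form on each of finitely many cones. It is $t$ times the convex function $tg(z/t)$, so along a segment its derivative jumps only upward.

Write $y=(z,t)$ and $q(y)=t^2g(z/t)+C|y|^2$. For large $C$, it follows that $q-|y|^2$ is nonnegative and convex. Integration along segments gives a constant $b$ with
$$|q(y)-q(y')|\le b(|y|+|y'|)\,|y-y'|.$$
Thus $q$ extends continuously to a piecewise linear-quadratic function on $K$.

Choose a linear function $\ell\ge|\cdot|$ on $K$, and $b'\ge b$ so large that $|y'|^2+2b\ell(y')e+b'e^2$ is convex in $(y',e)$. Put
$$\widehat g(y)=\inf\big\{q(y')+2b\ell(y')e+b'e^2\ \big|\ y'\in K,\ e\ge\|y-y'\|_1\big\}.$$
This function is finite and convex, and the preceding estimate shows that it equals $q$ on $K$. Its conjugate is the restriction to a subspace of the conjugate of a convex piecewise linear-quadratic function of $(y,y',e)$. Hence $\widehat g$ is piecewise linear-quadratic. □

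**Theorem 3.3.** *A fully amenable function has a global qualified $\mathcal C^2$ representation with $g$ piecewise linear-quadratic if and only if $L$ is trivial and the local piecewise linear-quadratic outer functions can be chosen from a finite list. The second condition is automatic if $X$ is compact. When such a representation exists and $X$ is closed, one can take $V=\mathbb R^n$.*

**Proof.** Necessity again follows from (2.3). For sufficiency, add to the listed functions the indicators of the sets $\{z\,|\,\pm z_j\ge-1\text{ for all }j\}$, with all choices of signs. The interiors of these sets cover the space, so we may assume that no listed domain contains a line.

By Lemma 2.2 we can cover an open set $W\supset X$ by representations with a common $H$. Subdivide the classes $I_q$ according to the outer function. We then have finitely many classes, with
$$f=g_q\circ G_i+\delta_{\{0\}}\circ H\quad\text{on }V_i\qquad(i\in I_q).$$
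Choose $a_q$ in the interior of $D_q=\operatorname{dom}g_q$, let $\psi_i=\chi_i/(\sum_j\chi_j^2)^{1/2}$, and put
$$Y_q=\sum_{i\in I_q}\psi_i\,(G_i,1),\qquad Z_q=a_q+\sum_{i\in I_q}\chi_i\,(G_i-a_q).$$
We claim that on $W$
$$f=\sum_q\Big[\widehat g_q(Y_q)-C_q|Y_q|^2+\delta_{D_q}(Z_q)\Big]+\delta_{\{0\}}(H). \tag{3.1}$$
On $X$ the indicators vanish, and Lemma 3.2 makes the right side $\sum\psi_i^2f=f$. At $x\notin X$ with $H(x)=0$, choose $i$ with $\chi_i(x)=1$. For its class, $Z_q(x)=G_i(x)\notin D_q$. This proves (3.1).

Taking $\sum C_q|Y_q|^2$ as one more component of $F$, we see that (3.1) has a convex piecewise linear-quadratic outer function. It remains to check (1.1) at $x\in X$. The point $Z_q(x)$ is interior to $D_q$ unless $\chi_i(x)=1$ for some $i\in I_q$. In that case $Z_q$ and $G_i$ have the same value and derivative at $x$. If $(\xi,\beta)$ is inward at $(x,f(x))$, it follows that $\nabla H(x)\xi=0$ and
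$$Z_q(x)+\varepsilon\nabla Z_q(x)\xi\in\operatorname{int}D_q$$
for all $q$ and small $\varepsilon>0$. This gives (1.1) as in Lemma 2.1(b). The extension to $\mathbb R^n$ is as in Theorem 3.1. □

## 4. GLOBAL CONVEXIFICATION

Throughout this section we assume that
$$f\text{ is }\mathcal C^2\text{-amenable},\qquad X\text{ is closed},\qquad\text{the sets }X_c\text{ are bounded}. \tag{4.1}$$
Then $f$ is lower semicontinuous and the sets $X_c$ are compact. A point $x$ is *stationary* if $0\in\partial f(x)$. By [1, Theorem 3.1], this means that no tangent vector $(\xi,\beta)$ to $\operatorname{epi}f$ at $(x,f(x))$ has $\beta<0$.

We work on the manifold $M$ of Lemma 2.2, which may be shrunk to any neighborhood of $X$. We use only models whose equations define $M$ and whose $\gamma$ is 1-Lipschitz. Interiors and boundaries are relative to $M$ or $M\times\mathbb R$. We give $M$ a $\mathcal C^\infty$ structure compatible with its $\mathcal C^2$ structure [8, Chapter 2]. Flows that are smooth in this structure are $\mathcal C^2$ in the original one.

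Write $f_c=\max\{f,c\}$. A vector $\xi$ is a *$c$-descent vector* at $x\in X$ if $(\xi,0)$ is inward for $\operatorname{epi}f$ at $(x,f_c(x))$. These vectors form a convex cone.

**Lemma 4.1.** *(a) A $c$-descent vector exists at $x\in X$ if $f(x)<c$ or if $x$ is not stationary.*

*(b) Let a continuous vector field $Y$ be $c$-descent at $\bar x$. For any model near $\bar x$, there are $\theta>0$ and a neighborhood $U$ of $\bar x$ in $M$ such that*
$$\varphi'(x,\alpha;Y(x),0)\le-\theta\quad\text{whenever }x\in U,\ \alpha\ge c,\ \varphi(x,\alpha)=0.$$
*In particular, $Y$ is $c'$-descent on $X\cap U$ for every $c'\ge c$.*

**Proof.** (a) In both cases the tangent cone at $(x,f_c(x))$ contains a vector with $\beta<0$, so its relative interior does too. Raising $\beta$ to 0 keeps the vector inward.

(b) For some $\varepsilon>0$ we have $\gamma(G(\bar x)+\varepsilon\nabla G(\bar x)Y(\bar x),f_c(\bar x))<0$. By continuity, and lower semicontinuity of $f$, there are $\alpha_0<f_c(\bar x)$, $\theta>0$ and $U$ such that on $U$
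$$\gamma\big(G(x)+\varepsilon\nabla G(x)Y(x),\alpha_0\big)\le-\varepsilon\theta,\qquad f_c(x)\ge\alpha_0 .$$
The pairs in the statement have $\alpha\ge\alpha_0$. Monotonicity and convexity of $\gamma$ give the estimate. □

By this lemma, a partition of unity assembles $c$-descent vectors into a smooth field. The field can be made complete by a positive factor, equal to 1 near any prescribed compact set.

**Lemma 4.2.** *Let $O\subset M$ be open, and let $Y$ be a complete smooth field that is $c$-descent on $X\setminus O$.*

*(a) If an orbit starts in $X$ and $\alpha\ge f_c(x(0))$, then $(x(t),\alpha)\in\operatorname{int}\operatorname{epi}f$ for $t>0$, as long as the orbit has not entered $O$.*

*(b) The set $X\setminus(O\cup\operatorname{int}X_c)$ contains no nonempty compact invariant set. Every forward orbit from $X$ meets $O\cup\operatorname{int}X_c$.*

**Proof.** (a) The epigraph is closed, and from any of its points the curve $(x(t),\alpha)$ moves into the interior. So it stays in the epigraph. It cannot reach the boundary at a positive time, since there $\varphi'(x,\alpha;-Y,0)>0$, which would put earlier points outside.

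(b) Let $x$ minimize $f_c$ on such an invariant set, and apply (a) with $\alpha=f_c(x)$. Either $f_c(x(1))<f_c(x)$ or $x(1)\in\operatorname{int}X_c$, and both are impossible. A forward orbit avoiding $O\cup\operatorname{int}X_c$ would stay in a compact level set, and its limit set would be such an invariant set. □

Call a convex body $B\subset\mathbb R^m$ *round* if $0\in\operatorname{int}B$ and the square of its gauge is smooth with positive definite Hessian off the origin.

**Proposition 4.3.** *Let $c\ge\min f$, and let $M$ have dimension $m\ge1$. Suppose there are a smooth chart $z$ whose range contains a round body $B$, and a complete smooth field $Y$, such that*

*(i) on a neighborhood of $B$ one has $Y=-z$, and either $f$ is convex there or $f\le c$ there;*

*(ii) $Y$ is $c$-descent on $X\setminus\operatorname{int}B$;*

*(iii) every forward orbit from $X$ enters $\operatorname{int}B$.*

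*Then $f_c$ is globally convexifiable.*

**Proof.** The points whose orbits enter $\operatorname{int}B$ form an open set $\Omega\supset X$. The formula $z(x)=e^tz(x(t))$, for large $t$, defines a diffeomorphism of $\Omega$ onto $\mathbb R^m$ that agrees with the given chart near $B$. We identify $\Omega$ with $\mathbb R^m$, so that $Y=-z$ everywhere. Let $\nu$ be the gauge of $B$, and choose $\varepsilon\in(0,\frac12)$ so that (i) holds near $(1+\varepsilon)B$.

*Local inequalities.* Let $(z_0,\alpha_0)$ be a boundary point of $\operatorname{epi}f$ with $\alpha_0\ge c$ and $\nu(z_0)\ge1$. Near $(G(z_0),\alpha_0)$, the function $\gamma$ is the supremum of affine functions whose slopes are close to its subdifferential there. Hence, near $(z_0,\alpha_0)$, the epigraph is defined by a family of inequalities
$$h(z)\le\lambda\alpha+\text{const},\qquad h=\langle y,G\rangle .$$
By Lemma 4.1(b), on a common neighborhood of $z_0$ these functions satisfy
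$$|\nabla h|\le\rho,\qquad|\nabla^2h|\le\rho,\qquad\langle\nabla h(z),z\rangle\ge\theta>0. \tag{4.2}$$
Since $X$ is closed, the models can be taken from a locally finite family. Then $\rho$ and $1/\theta$ are bounded in terms of an upper bound for $\nu(z_0)$, independently of $\alpha_0$.

If $\nu(z_0)\le1+\varepsilon$ and $f$ is convex near $B$, we take $G(z)=z$, so the functions $h$ are linear. In the other case of (i), $f_c$ is constant near such $z_0$ and no inequalities will be needed.

*Radial compression.* Consider $\Phi(w)=a(\nu(w))\,w$, where $a$ is a convex $\mathcal C^2$ function on an interval $[0,R)$ with $R<2$, and $a=1$ on $[0,1]$. Along a line $w+t\xi$, write $\sigma=\nu(w)$ and $z=\Phi(w)$. Then
$$\dot z=a\xi+a'\dot\sigma w,\qquad \ddot z=(a''\dot\sigma^2+a'\ddot\sigma)w+2a'\dot\sigma\xi .$$
We have $\ddot\sigma\ge0$, and roundness gives $\kappa>0$ with $\ddot\sigma+\dot\sigma^2\ge\kappa|\xi|^2$ for $1\le\sigma\le2$. Use (4.2) and
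$$2\rho|\dot\sigma||\xi|\le\frac{\theta\kappa}{2a}|\xi|^2+\frac{2\rho^2a}{\theta\kappa}\dot\sigma^2$$
to obtain
$$\frac{d^2}{dt^2}h(z)\ \ge\ \Big[\frac{\theta\kappa a'}{2a}-2\rho_0a^2\Big]|\xi|^2+\Big[\frac{\theta(a''-a')}{a}-\frac{2\rho^2aa'}{\theta\kappa}-2\rho_0|w|^2a'^2\Big]\dot\sigma^2 .$$
Here $\rho_0=0$ if $h$ is linear, and $\rho_0=\rho$ otherwise.

Since $\nu(z)<2a$, all the constants are controlled by $a$. So there is a smooth nondecreasing function $C\ge1$ such that each family $h\circ\Phi$ is convex near its base point, provided that
$$a''\ge C(a)(a'+a'^2)\ \text{ everywhere},\qquad a'\ge C(a)\ \text{ where }\sigma a>1+\varepsilon. \tag{4.3}$$

*Choice of $a$.* For a large constant $K$, take the maximal solution of
$$a''=\big(C(a)+C'(a)\big)(a'+a'^2)+K(\sigma-1),\qquad a(1)=1,\quad a'(1)=0,$$
on an interval $[1,R)$. Extended by 1 to the left, it is $\mathcal C^2$. Put $p=a'$ and $p_1=2C(2)$.

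Because $p\ge K(\sigma-1)^2/2$ and $a-1\le p(\sigma-1)$, for large $K$ the value $p_1$ is reached at a point $\sigma_1$ with $\sigma_1a(\sigma_1)<1+\varepsilon$. From then on $dp/da\ge C'(a)+p$. This gives $p\ge C(a)$, so (4.3) holds. It also gives $p\ge p_1e^{a-a(\sigma_1)}$, whence $R\le\sigma_1+1/p_1<2$. While $a$ is bounded we have $d(p^2)/da\le\text{const}\,(1+p^2)$, so $p$ is bounded too. Therefore $a\to\infty$ as $\sigma\to R$.

Thus $\Phi$ is a $\mathcal C^2$ diffeomorphism of $O=\{\nu<R\}$ onto $\mathbb R^m$. Let $g_0=f_c\circ\Phi$ on $O$ and $g_0=\infty$ elsewhere. Its level sets are compact, so its epigraph is closed. The epigraph is locally convex, by the estimates above and because $\Phi$ is the identity on $B$. It is connected, because the flow carries each of its points to the convex part over $B$. A closed, connected, locally convex subset of a Euclidean space is convex (Tietze [15]). Hence $g_0$ is convex.

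*Return to $\mathbb R^n$.* Let $\Psi:O\to\Omega\subset\mathbb R^n$ be the $\mathcal C^2$ embedding just constructed. As $O$ is contractible, there is a smooth matrix function $E(w)$ whose columns are a basis of a complement to the range of $\nabla\Psi(w)$. By the inverse function theorem along a submanifold, $(w,u)\mapsto\Psi(w)+E(w)u$ is a diffeomorphism on a neighborhood of $O\times\{0\}$. Take its inverse for $F$, and $g(w,u)=g_0(w)+\delta_{\{0\}}(u)$. □

**Theorem 4.4.** *Under (4.1), $f$ is globally convexifiable if and only if every stationary point is a global minimizer and $f$ is convexifiable on some neighborhood of $S=\operatorname{argmin}f$.*

**Proof.** Necessity holds because diffeomorphisms preserve stationarity.

For sufficiency, write the representation near $S$ as in Lemma 2.1(a), with $F=(z,H)$ and $g_0$ defined on $\mathbb R^m$. By (2.3), $z|_M$ is a local diffeomorphism at the points of $S$. It is injective on the compact set $S$, so it is a chart near $S$. After shrinking this chart we have $f=g_0(z)$ in it, because each nearby $z\in\operatorname{dom}g_0$ already comes from the point $F^{-1}(z,0)$ of $X$. The set $z(S)$ is open and closed in $\operatorname{argmin}g_0$, so the two are equal, and $S$ is connected.

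Every component of $M$ that meets $X$ contains a local minimizer of $f$. We may therefore take $M$ connected. If $m=0$, then $X$ is a point and there is nothing to prove.

Otherwise choose $c'>\min f$ so that the compact convex set $\{g_0\le c'\}$ lies in the range of the chart. Place the origin at an interior point of $\operatorname{dom}g_0$ with $g_0(0)<c'$. Choose a round body $B$ in the range of the chart, containing $\{g_0\le c'\}$ in its interior. We may suppose that the chart is smooth near $B$. Indeed, smooth approximation achieves this after a $\mathcal C^2$ diffeomorphism of $M$ close to the identity, and we can transport the smooth structure by that diffeomorphism.

Let $c=\min f$. If $z\in\operatorname{dom}g_0\setminus\operatorname{int}B$, then $(0,g_0(z))$ is interior to $\operatorname{epi}g_0$, so $-z$ is a $c$-descent vector. The points of $X$ outside the chart are not stationary. Lemma 4.1 therefore gives a complete field satisfying (i) and (ii) of Proposition 4.3. Lemma 4.2(b) gives (iii), since $X_c=S\subset\operatorname{int}B$. Finally, $f_c=f$. □

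Truncation removes the local hypothesis. We use the following recognition theorem: *a compact contractible smooth $m$-manifold is diffeomorphic to a closed ball if $m\le3$, or if $m\ge6$ and its boundary is simply connected.* For $m\ge6$ this is due to Smale, see [16, §9]. For $m=3$ it is Perelman's theorem, see [17].

**Theorem 4.5.** *Assume (4.1), and that $X$ nowhere has dimension 4 or 5. Let $c>\min f$ be a number that is not the value of $f$ at a stationary point. Then $f_c$ is globally convexifiable if and only if no stationary point has $f(x)>c$ and $X_c$ is homeomorphic to a closed ball.*

**Proof.** If $f_c$ is globally convexifiable, its set of minimizers $X_c$ is homeomorphic to a compact convex set. Near a point with $f(x)>c$ we have $f=f_c$, so such a point is not stationary.

Conversely, we may again take $M$ connected and of dimension $m\ge1$. Choose a complete field $Y$ that is $c$-descent on all of $X$, with flow $\phi_t$. By Lemma 4.2, $\phi_t(X_c)\subset\operatorname{int}X_c$ for $t>0$, and every orbit from $X$ enters $\operatorname{int}X_c$.

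Let $\Sigma$ be the boundary of $X_c$. The orbits meeting $\Sigma$ do so exactly once, and they fill an open set $U$. For $x\in U$, define $\tau(x)$ by $\phi_{-\tau(x)}(x)\in\Sigma$. The sets $\{\tau>s\}$ and $\{\tau<s\}$ are open, so $\tau$ is continuous and $U$ is homeomorphic to $\Sigma\times\mathbb R$.

Choose a smooth $\chi:M\to[0,1]$, equal to 1 on $\phi_2(X_c)$ and to 0 outside $\phi_1(X_c)$. On $U$ put
$$\widetilde\tau(x)=\int_{-\infty}^0\chi(\phi_tx)\,dt-\int_0^\infty\big(1-\chi(\phi_tx)\big)\,dt .$$
This function is smooth, increases at unit rate along orbits, and satisfies $\tau-2\le\widetilde\tau\le\tau-1$. Hence $W=X_c\setminus\{\widetilde\tau<0\}$ is a compact smooth manifold, and $Y$ points strictly inward along its boundary. Sliding along orbits within $\{0\le\tau\le3\}$ gives a homeomorphism of $X_c$ onto $W$ that takes $\Sigma$ to the boundary of $W$.

By the recognition theorem, $W$ may be identified with the unit ball. Let $B$ be the ball of radius $\frac12$. Alter $Y$ in the interior of $W$ so that it equals $-z$ near $B$ and has negative radial component on $W\setminus\{0\}$. On $W\subset\phi_1(X_c)$, the point $(x,c)$ is interior to $\operatorname{epi}f$, so every tangent vector is $c$-descent. Proposition 4.3 now applies. □

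Taking $f=\delta_X$ and $c=1$, we find that a compact $\mathcal C^2$-amenable set, nowhere of dimension 4 or 5, is convex in suitable $\mathcal C^2$ coordinates if and only if it is homeomorphic to a ball. In dimension 4 this statement would contain the smooth Schoenflies problem, since a smooth 3-sphere in $\mathbb R^4$ bounds a topological ball [18].

**Theorem 4.6.** *Assume (4.1), that $X$ nowhere has dimension 4 or 5, and that $f$ has a unique minimizer $\bar x$. Then $\bar x$ is the only stationary point if and only if $f_c$ is globally convexifiable for every $c>\min f$.*

**Proof.** Another stationary point $x$ would prevent convexification of $f_c$ for $\min f<c<f(x)$.

Suppose there is none, and fix $c>\min f$. As before, take $M$ connected and of dimension $m\ge1$. The construction of $W$ in the last proof did not use the hypothesis that $X_c$ is a ball. Thus $X_c$ is a topological manifold with boundary $\Sigma$, and it suffices to verify the hypotheses of the recognition theorem.

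For $\min f<b<c$, choose a complete field that is $b$-descent on $X$. It is also $c$-descent. By Lemma 4.2 and compactness, its flow deforms $X_c$ within itself into $X_b$. As $b\downarrow\min f$, the sets $X_b$ shrink to $\bar x$, so eventually they lie in a contractible neighborhood of $\bar x$ in $X_c$. Hence $X_c$ is contractible.

By Lemma 4.2(b), each backward orbit from $X_c\setminus\operatorname{int}X_b$ leaves $X_c$. Following it to $\Sigma$ defines a continuous retraction of $X_c\setminus\operatorname{int}X_b$ onto $\Sigma$.

Let $m\ge6$. Any loop in $\Sigma$ can be moved off $\bar x$. It is then contractible in $X_c\setminus\{\bar x\}$, since deleting a point from a manifold of this dimension does not change its fundamental group. The contraction has compact image, so it avoids $X_b$ for $b$ near $\min f$, and the retraction carries it into $\Sigma$. The same argument with paths shows that $\Sigma$ is connected. Thus $\Sigma$ is simply connected. □

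## 5. APPLICATIONS TO NONLINEAR PROGRAMS AND SHARP MINIMA

We now verify the local hypothesis of Theorem 4.4 in two situations. Neither needs truncation or a restriction on dimension. Consider first the problem
$$(\mathcal P_0)\qquad\text{minimize }f_0(x)\ \text{ subject to }\ f_i(x)\le0\ \ (i\in I),\quad f_i(x)=0\ \ (i\in J),$$
with finitely many $\mathcal C^2$ functions on $\mathbb R^n$, and let $f=f_0+\delta_X$.

**Corollary 5.1.** *Suppose the Mangasarian-Fromovitz constraint qualification holds at every feasible point and $f$ has bounded level sets. Let $\bar x$ be a Kuhn-Tucker point with linearly independent active gradients. Suppose the Hessian of the Lagrangian at $\bar x$ is positive definite on the subspace orthogonal to the gradients of the equations and of the inequalities with positive multipliers. Then $f$ is globally convexifiable if and only if $\bar x$ is the only Kuhn-Tucker point.*

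**Proof.** Assumption (4.1) holds, and the stationary points are the Kuhn-Tucker points [1]. Near $\bar x$, use the active functions $y_i=-f_i(x)$ as part of a coordinate system. Then $\partial f_0/\partial y_i$ at $\bar x$ is the multiplier $\lambda_i$, and the Hessian of $f_0$ is that of the Lagrangian.

For the active inequalities substitute $y_i=w_i+Cw_i^2$. This locally preserves the orthant and adds $2C\sum\lambda_i\,dw_i^2$ to the Hessian at $\bar x$. For large $C$, the Hessian becomes positive definite on the subspace defined by the equations. Thus $f$ is convexifiable near $\bar x$, which is a strict local minimizer.

Theorem 4.4 gives sufficiency. Necessity holds because a convex function with a strict local minimizer has no other stationary point. □

At a sharp minimum no finite description of $f$ is required, at the price of one derivative at one point.

**Theorem 5.2.** *Let $f:\mathbb R^n\to\mathbb R$ be $\mathcal C^2$-amenable with bounded level sets. Suppose $f(x)\ge f(0)+\varepsilon|x|$ near 0 for some $\varepsilon>0$. Then $f=g\circ F$, with $g$ proper, lower semicontinuous and convex and $F$ a $\mathcal C^1$ diffeomorphism of $\mathbb R^n$ onto an open set, if and only if 0 is the only stationary point.*

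**Proof.** Necessity is as in Corollary 5.1. For sufficiency, note that $K=\partial f(0)$ is a convex body with 0 in its interior. Put
$$s(x)=\max_{u\in K}\langle u,x\rangle,\qquad N(x)=\Big(\int_K\langle u,x\rangle_+^p\,du\Big)^{1/p},\qquad Q(x)=N(x)\,x,$$
where $p=2^{n+5}+1$. We claim that
$$\nabla^2\langle v,Q\rangle(x)\text{ is positive definite if }x\ne0,\ v\in K,\ \langle v,x\rangle=s(x). \tag{5.1}$$

Write a direction as $\xi+tx$ with $\langle\nabla N(x),\xi\rangle=0$, and let $d\mu=\langle u,x\rangle_+^{p-2}du$ on $K$. The Hessian form in (5.1) equals
$$T+2tN\big(\langle v,\xi\rangle+ts\big),\qquad T=(p-1)\,sN^{1-p}\int\langle u,\xi\rangle^2d\mu .$$
The mapping $u\mapsto u'=(u+v)/2$ takes $K$ into itself and does not decrease $\langle u,x\rangle$. Hence $\int\langle u',\xi\rangle^2d\mu\le2^n\int\langle u,\xi\rangle^2d\mu$. Since $v=2u'-u$, we get
$$\langle v,\xi\rangle^2\mu(K)\le2^{n+4}\int\langle u,\xi\rangle^2d\mu .$$
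Also $\mu(K)\ge N^p/s^2$, so $T\ge2N\langle v,\xi\rangle^2/s$. The form is therefore at least
$$\tfrac12T+\frac Ns\Big[\big(\langle v,\xi\rangle+ts\big)^2+t^2s^2\Big].$$
As $T>0$ for $\xi\ne0$, this proves (5.1). By compactness and homogeneity, the eigenvalues in (5.1) are at least some $2\kappa>0$.

Near 0, the function $f+\rho|\cdot|^2$ is convex for some $\rho>0$ [3]. For $v\in\partial f(x)$ this gives
$$\langle v,x\rangle\ge f(x)-f(0)-\rho|x|^2\ge s(x)-2\rho|x|^2 .$$
Thus, as $x\to0$, the pairs $(x/|x|,v)$ cluster only at pairs covered by (5.1). Near any small $x\ne0$, the function $f$ is a supremum of quadratics $h$ with Hessian $-2\rho I$ and gradients close to $\partial f(x)$.

Let $\Phi(w)=w+(8\rho/\kappa)Q(w)$, which is a positive multiple of $w$. For small $w\ne0$ we have $|\nabla\Phi|\le2$, and so
$$\nabla^2(h\circ\Phi)\ge\big(-8\rho+(8\rho/\kappa)\kappa\big)I=0 .$$
Hence $f\circ\Phi$ is locally convex on a punctured ball. It is continuous and minimal at the center, so it is convex on the ball.

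Cutting off $Q$ outside a sufficiently small ball makes $\Phi$ a $\mathcal C^1$ diffeomorphism of $\mathbb R^n$ that is $\mathcal C^2$ off the origin. Then $f\circ\Phi$ satisfies (4.1), is convex near 0, and has no other stationary point. Apply Theorem 4.4 to it, and compose the resulting coordinates with $\Phi^{-1}$. □

Two examples show why the truncation and the second derivative appear in Theorem 4.6.

**Example 5.3.** Let $f(x)=\max\{2x_1^2-x_2^2,\ 2x_2^2-x_1^2\}$ on $\mathbb R^2$. It is fully amenable and at least $|x|^2/2$. By homogeneity, 0 is its only stationary point, so every $f_c$ with $c>0$ is globally convexifiable. Suppose $f=g\circ F$ near 0, with $g$ convex, $F$ a $\mathcal C^1$ diffeomorphism and $F(0)=0$. Then $f(x)=\lim_{t\downarrow0}t^{-2}g(t\nabla F(0)x)$ would be convex, which it is not. Quadratic growth therefore cannot replace the local hypothesis in Theorem 4.4.

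**Example 5.4.** Let $f(x)=x+|h(x)|+\delta_{[-1,1]}(x)$, where $h(x)=\frac1{10}x^3\sin(1/x)$ and $h(0)=0$. This function is $\mathcal C^1$-amenable, and $-1$ is its only stationary point. At $x_j=1/(j\pi)$, the ratio of the right to the left derivative is $(10+x_j)/(10-x_j)$. An increasing $\mathcal C^1$ diffeomorphism preserves these ratios, and their product is infinite. For a convex function whose slopes on an interval lie between two positive constants, such a product is finite. Hence no $f_c$ with $\min f<c<0$ is convex in any $\mathcal C^1$ coordinates.
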